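# A least-squares proof of the efficiency of the Rao-type confidence distribution estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Song (2017) combine estimating functions from $K$ data batches through a Rao-type confidence distribution. Their main result is that the combined estimator is asymptotically normal and at least as efficient as the full-data estimator. We derive this result from two elementary lemmas. A classical sum-of-squares identity gives both consistency and the efficiency inequality. A comparison of the criterion at two points gives the normal limit, for fixed $K$ and for $K=o(n^{1/2})$. This comparison needs no first-order condition, no sample sensitivity matrix and no preliminary rate of convergence. We also show that the original equality criterion fails in both directions, and we give the correct one. For diverging $K$ the regularity conditions must hold with some uniformity across batches, and an example shows that the limit theorem is otherwise false.

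## 1. Introduction

When a data set is spread over many servers, it is natural to analyse each batch where it is stored and to merge the outputs afterwards. For a parameter defined by an estimating equation, Zhou and Song (2017) do this by multiplying Rao-type confidence densities. The maximizer $\hat\theta_{rcd}$ of the product is the Rao-CD estimator. Its benchmark is the root $\hat\theta_{full}$ of the estimating equation formed from all $n$ observations. Comparing the two raises two questions.

(a) What are their limiting distributions, especially when the number $K$ of batches grows?

(b) Which has the larger Godambe information, and when do they tie?

Theorem 5 of Zhou and Song, their principal finding, answers (b) in favour of $\hat\theta_{rcd}$. Its statistical meaning rests on their Theorems 1–3, which answer (a) for $K=O(n^{1/2-\delta})$. Their proof expands every batch estimator, expands a first-order equation containing the sample sensitivity matrices, and bounds covariances between randomly weighted observations. It ends by conditioning in a joint Gaussian limit.

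The Rao-CD estimator is a generalized method of moments estimator (Hansen, 1982). For fixed $K$, the shortest earlier route to (a) that we know is that of Pakes and Pollard (1989). They prove a root-$n$ rate, then compare the estimator with the solution of a linear least-squares problem, and treat random weights in separate lemmas. We borrow their comparison. Related quadratic approximations are used by Sherman (1993) and Newey and McFadden (1994, Section 7). Growth restrictions like $K^2/n\to0$ appear for smooth moment conditions in Donald, Imbens and Newey (2003). In distributed inference, Hector and Song (2020) treat correlated outcomes. Gu and Chen (2022) and Guerre and Wang (2026) analyse weighted averages of batch estimators for batches of comparable size.

The matrix inequality behind (b) is classical (Kiefer, 1959; Lieb and Ruskai, 1974; see also Tripathi, 1999), and Gu and Chen use it for the same purpose. It already has a one-line proof, which we reproduce and do not claim to shorten. What we simplify is the argument that turns it into a theorem about the two estimators, in three ways.

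(i) *One identity is used twice.* Applied to population matrices, it gives the efficiency inequality. Applied to the sample, it shows that $\hat\theta_{rcd}$ nearly solves the full-data equation, and so is consistent.

(ii) *There is no rate step.* The criterion is evaluated at two points only. The resulting inequality gives the rate and the limit together, although the number of moment conditions diverges.

(iii) *Estimated weights need no separate theory.* Their error has the same form as the linearization error, and the two are bounded together.

Section 2 writes the estimator as a least-squares problem. The theorems are in Section 3, examples in Section 4 and closing comments in Section 5. Appendix A lists the conditions and Appendix B contains the proofs.

## 2. Rao-CD meta estimation as least squares

### 2.1. Definition

Batch $k$ consists of $n_k$ independent copies $W_i^{(k)}$ of a variable $W^{(k)}$. The batches are independent, and their laws may differ. Put $n=\sum_k n_k$ and $w_k=n_k/n$. A bar denotes a weighted average, as in $\bar a=\sum_k w_ka_k$. Limits are taken as $\min_k n_k\to\infty$.

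Let $\psi(W;\theta)\in\mathbb R^p$ be an estimating function for $\theta\in\Theta\subseteq\mathbb R^p$, with $p$ fixed. It is unbiased at the same $\theta_0$ in every batch. Define

$$
\psi_k(\theta)=\frac1{n_k}\sum_i\psi(W_i^{(k)};\theta),\qquad
V_k(\theta)=\frac1{n_k}\sum_i\psi(W_i^{(k)};\theta)\psi(W_i^{(k)};\theta)^T .
$$

Let $\hat\theta_k$ be the batch estimator, a root of $\psi_k$, and put $\hat V_k=V_k(\hat\theta_k)$. The product of the Rao-type confidence densities is proportional to $\exp\{-Q(\theta)/2\}$, where

$$
Q(\theta)=\sum_k n_k\,\psi_k(\theta)^T\hat V_k^{-1}\psi_k(\theta).
$$

We allow approximate solutions, and require of the two estimators only that

$$
Q(\hat\theta_{rcd})\le\inf_\Theta Q+o_p(1),\qquad \bar\psi(\hat\theta_{full})=o_p(n^{-1/2}). \tag{1}
$$

The sensitivity, variability and Godambe information of batch $k$ are

$$
s_k=-\frac{\partial E\psi_k(\theta)}{\partial\theta^T}\Big|_{\theta_0},\qquad
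v_k=\operatorname{Var}\psi(W^{(k)};\theta_0),\qquad j_k=s_k^Tv_k^{-1}s_k .
$$

With $s=\lim\bar s$ and $v=\lim\bar v$, the matrices to be compared are

$$
j_{cd}=\lim\sum_k w_kj_k,\qquad j=s^Tv^{-1}s .
$$

### 2.2. Least-squares form

Write $B_k=\hat V_k^{-1/2}$, $b_k=v_k^{-1/2}$ and $Z_k=n_k^{1/2}\psi_k(\theta_0)$. The linearization error of batch $k$ is

$$
e_k(h)=\psi_k(\theta_0+h)-\psi_k(\theta_0)+s_kh .
$$

Throughout, $h$ and $u$ are related by $h=n^{-1/2}u$. Form $y\in\mathbb R^{pK}$, $X\in\mathbb R^{pK\times p}$ and $r(u)\in\mathbb R^{pK}$ by stacking the blocks

$$
y_k=B_kZ_k,\qquad X_k=w_k^{1/2}b_ks_k,\qquad
r_k(u)=n_k^{1/2}\{B_ke_k(h)-(B_k-b_k)s_kh\}. \tag{2}
$$

Then $n_k^{1/2}B_k\psi_k(\theta_0+h)=y_k-X_ku+r_k(u)$. Hence we have the exact identities

$$
Q(\theta_0+h)=\|y-Xu+r(u)\|^2,\qquad X^TX=\sum_kw_kj_k. \tag{3}
$$

Apart from $r$, this is a linear regression with a non-random design.

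## 3. Large sample properties

### 3.1. Consistency and asymptotic normality

In Appendix A, (A1) is a moment condition and (A2) is an identification condition. Condition (A3) covers fixed $K$, and (A3′) covers $K=o(n^{1/2})$.

**Theorem 1.** *Assume (A1), (A2) and either (A3) or (A3′). Then $\hat\theta_{rcd}$ and $\hat\theta_{full}$ converge in probability to $\theta_0$.*

**Theorem 2.** *Under the same conditions,*

$$
n^{1/2}(\hat\theta_{rcd}-\theta_0)\xrightarrow{d}\mathcal N(0,j_{cd}^{-1}),\qquad
n^{1/2}(\hat\theta_{full}-\theta_0)\xrightarrow{d}\mathcal N(0,j^{-1}).
$$

**Remark 1.** The range $K=o(n^{1/2})$ contains that of Zhou and Song. The batches need not have comparable sizes, and $\psi$ need not be differentiable. We also do without the exact unbiasedness of the randomly weighted equation required by their condition (C3).

**Remark 2.** Condition (A2) is used only for consistency. Local conditions cannot locate a global minimizer, as a $\psi$ periodic in $\theta$ shows. If (A2) is dropped, replace $\Theta$ by the ball of radius $n^{-1/4}$ about $\theta_0$. Consistency is then automatic, and the proof of Theorem 2 is unchanged. The solutions are interior with probability tending to one, so the theorem holds for local solutions.

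### 3.2. Asymptotic efficiency

**Theorem 3.** *Suppose only that the limits $s$, $v$ and $j_{cd}$ exist, and that $v$ and all $v_k$ are positive definite. Put $D_k=v_k^{-1/2}(s_k-v_k\bar v^{-1}\bar s)$. Then*

$$
j_{cd}-j=\lim\sum_kw_kD_k^TD_k\ \ge\ 0, \tag{4}
$$

*with equality if and only if $\sum_kw_k\|D_k\|^2\to0$. If $K$ is fixed and $w_k\to\pi_k$, equality holds if and only if $v_k^{-1}s_k$ is the same matrix for all $k$ with $\pi_k>0$.*

Theorems 2 and 3 together say that, for every linear combination of the parameters, the asymptotic variance of $\hat\theta_{rcd}$ is at most that of $\hat\theta_{full}$.

**Remark 3.** Theorem 5 of Zhou and Song asserts that equality holds exactly when either the Bartlett identity $s_k=v_k$ holds in all batches or all $j_k$ coincide. The Bartlett identity is sufficient. So is $v_k=\gamma s_k$ with a common scalar $\gamma$, as Gu and Chen (2022, Section 4.2) observed. The stated equivalence, however, is false in both directions, as Section 4.1 shows.

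## 4. Several examples

### 4.1. Linear regression

Take two batches of equal size and $\psi=x(Y-x\theta)$, where $Y=x\theta_0+\varepsilon$. In batch $k=1,2$, let $x=k$ and $\varepsilon\sim\mathcal N(0,\sigma_k^2)$. Then $s_k=k^2$ and $v_k=k^2\sigma_k^2$. The conditions of Zhou and Song hold: their stochastic remainder vanishes identically, and the unbiasedness in (C3) follows from the symmetry of $\varepsilon$.

| $(\sigma_1^2,\sigma_2^2)$ | $(s_1,s_2)$ | $(v_1,v_2)$ | $(j_1,j_2)$ | $j_{cd}$ | $j$ |
|---|---|---|---|---|---|
| $(1,4)$ | $(1,4)$ | $(1,16)$ | $(1,1)$ | $1$ | $25/34$ |
| $(2,2)$ | $(1,4)$ | $(2,8)$ | $(1/2,2)$ | $5/4$ | $5/4$ |

In the first row the $j_k$ coincide, yet the inequality is strict. In the second row equality holds, although the $j_k$ differ and the Bartlett identity fails.

### 4.2. Smooth estimating functions

For smooth $\psi$, our conditions follow from fourth moments.

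**Proposition 1.** *Assume (A1), $\sup_k\|s_k^{-1}\|<\infty$ and $\sum_kn_k^{-1}\to0$. On a fixed ball about $\theta_0$, suppose that $\psi(W;\cdot)$ is differentiable, and that $\|\psi\|$, $\|\dot\psi\|$ and the Lipschitz constant of $\dot\psi$ are at most $H(W)$, where $\sup_kEH(W^{(k)})^4<\infty$. Let $\Theta$ be a sufficiently small fixed closed ball about $\theta_0$. Then, with probability tending to one, $\bar\psi$ and all $\psi_k$ have unique roots in $\Theta$. Moreover, (A2) and (A3′) hold.*

For equal batches, $\sum_kn_k^{-1}=K^2/n$, so the size condition is exactly $K=o(n^{1/2})$.

### 4.3. A location model without uniformity

Conditions imposed on each batch separately are not enough when $K\to\infty$. Let $\psi=W-\theta$, $\theta_0=0$ and $n_k=K^2$, so that $K=n^{1/3}$. Let $W^{(k)}$ be symmetric, with square equal to $1+2^k$ with probability $2^{-k}$ and to $1$ otherwise. Each batch has bounded observations and satisfies the conditions of Zhou and Song. Here $s_k=1$ and $v_k=2$, so $j_{cd}^{-1}=2$. We show that the limiting variance is in fact $1$.

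The probability that some batch $k>K^{1/4}$ contains a value other than $\pm1$ is at most $2K^22^{-K^{1/4}}$. Also $\hat V_k=V_k(0)-Z_k^2/K^2$, where $V_k(0)\ge1$. Given the absolute values of the data, $Z_k^2$ has mean $V_k(0)$. Markov's inequality therefore gives $P(\min_k\hat V_k<1/2)\le2/K$.

Outside these two events, $|\hat V_k^{-1}-1|$ is at most $1$ for all $k$, and at most $2|Z_k|/K$ for $k>K^{1/4}$. Since $EZ_k^2=2$, it follows that $\sum_k|\hat V_k^{-1}-1|(1+|Z_k|)=O_p(K^{1/4})$. Thus

$$
n^{1/2}\hat\theta_{rcd}=K^{1/2}\frac{\sum_k\hat V_k^{-1}Z_k}{\sum_k\hat V_k^{-1}}
=K^{-1/2}\sum_{k>K^{1/4}}Z_k+o_p(1).
$$

With probability tending to one, the leading term equals $n^{-1/2}$ times a sum of $n\{1-o(1)\}$ independent signs. The limit is therefore $\mathcal N(0,1)$.

## 5. Concluding remarks

The least-squares form explains the restriction on $K$. The response $y$ has length of order $K^{1/2}$, and for bounded $u$ the perturbation $r(u)$ has length of order $(K/n)^{1/2}$. Their product $K/n^{1/2}$ bounds the error in the criterion. Identity (4) explains the gain in efficiency: it measures how much the optimal weights $v_k^{-1}s_k$ vary between batches.

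We have worked with averages of independent terms, the setting of the original theorems. Estimated nuisance parameters and the Cox partial score would need their own linearizations. The Wald-type estimator and variance estimation are not treated here.

## Appendix A. Notation and conditions

We use the Euclidean norm for vectors and the operator norm for matrices. The letter $C$ denotes a constant independent of $k$ and $n$. For a random $T\ge0$, $o_p(T)$ means $T\,o_p(1)$. Estimators are taken to be measurable, and statements about suprema are in outer probability.

**(A1)** The point $\theta_0$ is interior to $\Theta$. The variables $\psi(W^{(k)};\theta_0)$ have mean zero, and their squared norms are uniformly integrable over $k$. We have $\|s_k\|+\|v_k^{-1}\|\le C$. The limits $s$, $v$ and $j_{cd}$ exist, and $s$ is nonsingular.

**(A2)** For each $\epsilon>0$ there is $c>0$ such that, with probability tending to one, $\|\bar\psi(\theta)\|\ge c$ for all $\theta\in\Theta$ with $\|\theta-\theta_0\|\ge\epsilon$.

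**(A3)** $K$ is fixed. For each $k$, $\hat V_k\xrightarrow{p}v_k$ and, for every positive sequence $\epsilon_n\to0$,

$$
\sup_{\|h\|\le\epsilon_n}\frac{\|e_k(h)\|}{n_k^{-1/2}+\|h\|}=o_p(1).
$$

**(A3′)** $K=o(n^{1/2})$, and all $\hat V_k$ are invertible with probability tending to one. For every positive sequence $\epsilon_n\to0$, the variables

$$
L_k=\sup_{0<\|h\|\le\epsilon_n}\frac{\|e_k(h)\|}{n_k^{-1/2}\|h\|+\|h\|^2},
$$

$$
M_k=(1+\|B_k\|)(L_k+\|Z_k\|)+n_k^{1/2}\|B_k-b_k\|+\|B_k^{-1}\|
$$

satisfy $K^{-1}\sum_kM_k^2=O_p(1)$ and $\sum_kw_kM_k^2=O_p(1)$.

These conditions correspond to those of Zhou and Song as follows.

- For fixed $K$, (A1) consists of their (C1) and their standing assumptions on the information matrices.
- Condition (A2) is the usual condition for consistency of the full-data root. It follows from a uniform law of large numbers and a well-separated population zero. Their Appendix B.1 uses such properties implicitly, and Remark 2 gives the result without (A2).
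- The display in (A3) follows from their (C2) and (C4.0). They take the consistency of $\hat V_k$ as given in their Section 3.3.
- Their (C2) and (C4.1) give $L_k=O_p(1)$. With the root-$n_k$ accuracy of $\hat V_k$ used in their Appendices B.2 and B.3, this gives $M_k=O_p(1)$ for each $k$. Condition (A3′) says that these bounds survive averaging over $k$.

Their proofs sum $O_p$ terms over a diverging number of batches, which presupposes uniformity of this kind. Section 4.3 shows that the uniformity in (A1) and (A3′) cannot all be omitted. Theorem 3 needs none of it.

## Appendix B. Proofs of the main theorems

### B.1. Two lemmas

The first lemma is the classical identity credited in Section 1.

**Lemma 1.** *Let $U_k$ be symmetric positive definite $p\times p$ matrices, let $a_k$ be $p\times q$ matrices, and put $A=\bar U^{-1}\bar a$. Then*

$$
\sum_kw_ka_k^TU_k^{-1}a_k-\bar a^T\bar U^{-1}\bar a
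=\sum_kw_k(a_k-U_kA)^TU_k^{-1}(a_k-U_kA)\ \ge\ 0 .
$$

*Proof.* The right side expands to $\sum_kw_ka_k^TU_k^{-1}a_k-\bar a^TA-A^T\bar a+A^T\bar UA$. Each of the last three products equals $\bar a^T\bar U^{-1}\bar a$. ∎

In the second lemma the dimension of $y$ may grow arbitrarily.

**Lemma 2.** *Let $F(u)=\|y-Xu+r(u)\|^2$, where $X^TX$ has a positive definite limit. Suppose that $\tilde u=(X^TX)^{-1}X^Ty$ is $O_p(1)$ and that $F(\hat u)\le F(\tilde u)+o_p(1)$. Suppose also that, at the two points $u=\hat u$ and $u=\tilde u$,*

$$
\|r(u)\|=o_p(1+\|u\|),\qquad \|y\|\,\|r(u)\|=o_p(1+\|u\|^2). \tag{5}
$$

*Then $\hat u-\tilde u=o_p(1)$.*

*Proof.* The difference between $F(u)$ and $\|y-Xu\|^2$ is at most $\|r(u)\|\{2\|y\|+2\|Xu\|+\|r(u)\|\}$ in absolute value. By (5) and Pythagoras' theorem, at both points

$$
F(u)=\|y-X\tilde u\|^2+\|X(u-\tilde u)\|^2+o_p(1+\|u\|^2).
$$

Put $d=\hat u-\tilde u$. Subtracting, and using $\tilde u=O_p(1)$, gives $\|Xd\|^2\le o_p(1+\|d\|^2)$. For large $n$ we have $\|d\|^2\le C\|Xd\|^2$. Hence $\|d\|^2/(1+\|d\|^2)=o_p(1)$. ∎

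### B.2. Proof of Theorem 1

We have

$$
Q(\theta_0)=\|y\|^2=O_p(K),\qquad \Big\|\sum_kw_k\hat V_k\Big\|=O_p(1). \tag{6}
$$

Under (A3) this is immediate. Under (A3′) it follows from $\|y_k\|\le M_k$ and $\|\hat V_k\|\le M_k^2$.

Apply Lemma 1 with $a_k=\psi_k(\hat\theta_{rcd})$ and $U_k=\hat V_k$. By (1) and (6),

$$
\|\bar\psi(\hat\theta_{rcd})\|^2\le\Big\|\sum_kw_k\hat V_k\Big\|\,\frac{Q(\hat\theta_{rcd})}n=O_p(K/n).
$$

Thus $\bar\psi$ is $o_p(1)$ at both estimators, and (A2) gives their consistency. ∎

### B.3. Proof of Theorem 2

We check the hypotheses of Lemma 2 for the criterion (3). Lemma 1 with $a_k=s_k$ and $U_k=v_k$ shows that $X^TX\to j_{cd}\ge j>0$.

*The linear term.* By (2),

$$
X^Ty=n^{-1/2}\sum_{k,i}s_k^Tv_k^{-1}\psi(W_i^{(k)};\theta_0)+\sum_kw_k^{1/2}s_k^Tb_k(B_k-b_k)Z_k .
$$

The first term has independent centred summands and variance $X^TX$. The uniform integrability in (A1) gives Lindeberg's condition, so this term converges in distribution to $\mathcal N(0,j_{cd})$. The second term is $o_p(1)$ under (A3). Under (A3′) its norm is at most $Cn^{-1/2}\sum_kM_k^2=O_p(Kn^{-1/2})=o_p(1)$. Therefore

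$$
\tilde u=(X^TX)^{-1}X^Ty\xrightarrow{d}\mathcal N(0,j_{cd}^{-1}). \tag{7}
$$

*The remainder.* Let $h=n^{-1/2}u$ be any random sequence with $h=o_p(1)$. Choose $\epsilon_n\to0$ such that $P(\|h\|>\epsilon_n)\to0$.

Under (A3), formula (2) gives $\|r(u)\|=o_p(1+\|u\|)$. Since $\|y\|=O_p(1)$, (5) holds.

Under (A3′), with probability tending to one, $\|r_k(u)\|\le CM_k(\|h\|+n_k^{1/2}\|h\|^2)$ for all $k$. Squaring and summing gives

$$
\|r(u)\|=O_p(1)\big(K^{1/2}\|h\|+n^{1/2}\|h\|^2\big)
=O_p(1)\big\{(K/n)^{1/2}+\|h\|\big\}\|u\|=o_p(\|u\|). \tag{8}
$$

Multiplying the first bound in (8) by $\|y\|=O_p(K^{1/2})$ gives

$$
\|y\|\,\|r(u)\|=O_p(n^{-1/2})\big(K\|u\|+K^{1/2}\|u\|^2\big)=o_p(1+\|u\|^2).
$$

So (5) holds in this case too.

*The Rao-CD estimator.* Put $\hat u=n^{1/2}(\hat\theta_{rcd}-\theta_0)$. By Theorem 1 and (7), the remainder bounds apply at both $\hat u$ and $\tilde u$. The point $\theta_0+n^{-1/2}\tilde u$ lies in $\Theta$ with probability tending to one, so (1) gives $F(\hat u)\le F(\tilde u)+o_p(1)$. Lemma 2 and (7) now give the first limit.

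*The full-data estimator.* Put $u=n^{1/2}(\hat\theta_{full}-\theta_0)$, so that $h=o_p(1)$ by Theorem 1. Under either condition, $n_k^{1/2}e_k(h)$ obeys the bounds just used for $r_k(u)$. By convexity,

$$
n^{1/2}\|\bar e(h)\|\le\Big\{\sum_kn_k\|e_k(h)\|^2\Big\}^{1/2}=o_p(1+\|u\|).
$$

Hence (1) reads $\bar su=n^{1/2}\bar\psi(\theta_0)+o_p(1+\|u\|)$. Lindeberg's theorem gives $n^{1/2}\bar\psi(\theta_0)\xrightarrow{d}\mathcal N(0,v)$. Since $s$ is nonsingular, $u=O_p(1)$, and then $u\xrightarrow{d}\mathcal N(0,s^{-1}vs^{-T})=\mathcal N(0,j^{-1})$. ∎

### B.4. Proof of Theorem 3

Apply Lemma 1 with $a_k=s_k$ and $U_k=v_k$, and pass to the limit. This gives (4), and taking traces gives the general equality criterion.

For fixed $K$ the criterion says that $v_k^{-1}s_k=v^{-1}s$ whenever $\pi_k>0$, so these matrices coincide. Conversely, if they have a common value $A$, averaging $s_k=v_kA$ with weights $\pi_k$ gives $A=v^{-1}s$. ∎

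### B.5. Proof of Proposition 1

By the Cauchy–Schwarz inequality, $K^2/n\le\sum_kn_k^{-1}\to0$. We may assume $H\ge1$. Let $H_k$ be the average of $H^2$ over batch $k$, and put

$$
T_k=\|Z_k\|+n_k^{1/2}\big\{\|\dot\psi_k(\theta_0)+s_k\|+\|V_k(\theta_0)-v_k\|+|H_k-EH_k|\big\}.
$$

Each term is the norm of a normalized sum of independent centred variables with bounded variance, so $ET_k^2\le C$. Thus $\tau=\max_kn_k^{-1/2}T_k$ satisfies $E\tau^2\le C\sum_kn_k^{-1}\to0$. The statements below hold for all $k$ simultaneously, with probability tending to one.

Let $\delta$ be the radius of $\Theta$. Since $H_k\le C$, we have for $\|h\|\le\delta$

$$
\|\dot e_k(h)\|\le n_k^{-1/2}T_k+C\|h\| .
$$

So $L_k\le T_k+C$, and $e_k$ is $(\tau+C\delta)$-Lipschitz. For small fixed $\delta$, the map $h\mapsto s_k^{-1}\{\psi_k(\theta_0)+e_k(h)\}$ is then a contraction of the $\delta$-ball into itself, with constant $1/2$. Its fixed point gives the unique root of $\psi_k$, and $\|\hat\theta_k-\theta_0\|\le Cn_k^{-1/2}T_k$. The same argument gives the root of $\bar\psi$. Also

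$$
\|\bar\psi(\theta_0+h)\|\ge\|\bar sh\|-(\tau+C\delta)\|h\|-\tau ,
$$

which gives (A2) for small $\delta$.

Finally, $\psi\psi^T$ is $2H^2$-Lipschitz in $\theta$, so $\|\hat V_k-v_k\|\le Cn_k^{-1/2}T_k\le C\tau$. All $\hat V_k$ and $v_k$ therefore lie in a fixed compact convex set of positive definite matrices, on which $V\mapsto V^{-1/2}$ is Lipschitz. It follows that $M_k\le C(1+T_k)$, and Markov's inequality gives (A3′). ∎
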